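\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
{\bf Two Markov order estimators from one variance bound}
\end{center}
\centerline{Claude. Autonomous unpublished manuscript}

\begin{quotation}\noindent
{\em Abstract.} We give an elementary proof that the two Markov order
estimators of Peres and Shields are consistent. A single bound on the
variance of the number of copies of a word controls both the empirical
frequencies and the recurrence times, through Chebyshev's inequality.
It replaces the recurrence theorems of Ornstein--Weiss and Kontoyiannis,
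the law of the iterated logarithm, the ergodic theorem and the
Hoeffding--Azuma inequality.
\end{quotation}

\section{Introduction}

Let $X=\{X_i\}_{i\in\mathbb Z}$ be a stationary ergodic process on a
finite alphabet $A$, and write $x_m^n=x_m\ldots x_n$. For a word $w$ of
length $|w|$, put $\PP(w)=\PP(X_1^{|w|}=w)$ and
$\PP(v|w)=\PP(wv)/\PP(w)$, and let $w^{(m)}$ be the word formed by the
last $m$ symbols of $w$. The {\em order} of $X$ is the least $M\ge0$ such
that $\PP(a|w)=\PP(a|w^{(M)})$ whenever $a\in A$, $|w|\ge M$ and
$\PP(w)>0$. An estimator is {\em consistent} if, for every such process
of finite order $M$, it equals $M$ eventually a.s. Periodicity, forbidden
transitions and zero entropy are all allowed.

Let $N_n(w)$ be the number of $i\in[0,n-|w|]$ with $x_{i+1}^{i+|w|}=w$.
The empirical conditional probabilities and entropies are
$$
\hat P_n(a|w)\defeq\frac{N_n(wa)}{N_{n-1}(w)},\qquad
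\hat h_k(n)\defeq-\sum_{w\in A^k,\ a\in A}
\frac{N_n(wa)}{n-k}\log\hat P_n(a|w),
$$
where $0/0=0\log0=0$.

The first estimator of Peres and Shields \cite{PS} uses the recurrence
times of initial blocks and the associated match length,
$$
R_k\defeq\min\{r\ge k\colon x_{r+1}^{r+k}=x_1^k\},\qquad
\ell(n)\defeq\max\{k\colon R_k\le n\}.
$$
(Remark~\ref{conventions} covers the variants of $\ell(n)$ in which the
second copy has to lie inside $x_1^n$.)

\begin{theorem}[Peres--Shields]\label{one}
The following estimator is consistent:
$$
M_n^*\defeq\min\Bigl\{k\colon\ \hat h_k(n)\le
\frac{\log n}{\ell(n)}+2(\log n)^{-1/4}\Bigr\}.
$$
\end{theorem}

Their second estimator measures how much a longer past changes the
prediction made from $m$ symbols. With $f(n)=\log\log n$, put
\begin{equation}\label{phi}
\phi_m(x_1^n)\defeq\max_{w,a\,:\ m<|wa|<f(n)}
\bigl[\hat P_n(a|w)-\hat P_n(a|w^{(m)})\bigr]N_{n-1}(w).
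\end{equation}

\begin{theorem}[Peres--Shields]\label{two}
Let $M_n^\#$ be the least $m<n-f(n)$ with $\phi_m(x_1^n)<n^{3/4}$, or $n$
if there is none. Then $M_n^\#$ is consistent.
\end{theorem}

We derive both theorems from the inequality
$$
\EE\bigl(N_n(w)-n\PP(w)\bigr)^2\le B\,|w|\,n\,\PP(w),
$$
in which $B$ depends only on the chain. This inequality and
Theorem~\ref{one} are proved in Section~\ref{entropy}, and
Theorem~\ref{two} in Section~\ref{fluctuation}. Section~\ref{related}
corrects the ``general form'' of Theorem~\ref{one} stated in \cite{PS}
and describes what we owe to earlier work. We do not treat the extension
to random fields. In outline, the arguments run as follows.

\medskip
{\em Sketch of proof of Theorem~\ref{one}:} For short words, the
inequality gives $N_n(w)=n\PP(w)+O(n^{0.7})$. Hence $\hat h_k(n)$
converges at a polynomial rate, and $-\log\PP(x_1^k)=kH+O(k^{0.7})$, where
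$H$ is the entropy. For a long word $w$, it shows that a copy appears
after about $1/\PP(w)$ steps. Together these give
$(\log n)/\ell(n)=H+O((\log n)^{-0.3})$, and this error is smaller than
the margin $2(\log n)^{-1/4}$.

\medskip
{\em Sketch of proof of Theorem~\ref{two}:} The same estimate for short
words shows that $\phi_M=O(n^{0.7})$, while $\phi_m$ grows linearly for
$m<M$.

\section{The entropy estimator.}\label{entropy}

Fix $X$ of order $M$. A {\em state} is a word $s\in A^M$ with $\PP(s)>0$.
(For $M=0$ the empty word is the only state.) The states $X_{i-M+1}^i$
form a finite Markov chain, which is irreducible because $X$ is ergodic.
So the largest expected time $D$ to reach one state from another is
finite. Words of probability zero a.s.\ never appear, and we omit them
from all sums. Implied constants may depend on $X$.

If $m<M$, there are a state $s$ and a symbol $a$ with
\begin{equation}\label{witness}
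\PP(a|s)>\PP(a|s^{(m)}).
\end{equation}
Otherwise the distributions $\PP(\cdot|s)$ and $\PP(\cdot|s^{(m)})$ would
agree for every $s$, and the order would be at most $m$. Define
$$
H_k\defeq-\sum_{w\in A^k,\ a\in A}\PP(wa)\log\PP(a|w),
\qquad H\defeq H_M .
$$
The divergence between distinct distributions is positive, so
(\ref{witness}) gives
\begin{equation}\label{gap}
H_m-H=\sum_s\PP(s)\sum_a\PP(a|s)\log\frac{\PP(a|s)}{\PP(a|s^{(m)})}>0,
\qquad m<M.
\end{equation}

\begin{lemma}\label{variance}
Let $B=2D+3$. If $|w|=k$ and $1\le k\le n$, then
$$
\EE\bigl(N_n(w)-n\PP(w)\bigr)^2\le Bkn\PP(w).
$$
\end{lemma}

{\em Proof.} We may assume $\PP(w)>0$. Let $g_m(s)$ be the expected number
of copies of $w$ within the next $m$ symbols, starting from state $s$.
Let $\tau$ be the time taken to reach another state $s'$. At most $\tau$
copies begin in the first $\tau$ symbols, and the others lie within the
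$m$ symbols after time $\tau$. By the strong Markov property,
$g_m(s)\le D+g_m(s')$. Averaging over $s'$ with weights $\PP(s')$ yields
\begin{equation}\label{hit}
g_m(s)\le D+\EE N_m(w).
\end{equation}
For $0\le i\le n-k$, let $F_i$ be the event $X_{i+1}^{i+k}=w$. Expanding
the variance into covariances,
$$
\operatorname{Var}N_n(w)\le
2\PP(w)\sum_i\sum_{j\ge i}\bigl[\PP(F_j|F_i)-\PP(F_j)\bigr].
$$
In the inner sum, the terms with $j<i+k$ contribute at most $k$. The
other terms concern the copies inside $X_{i+k+1}^n$. They contribute at
most $D$, by conditioning on the state at time $i+k$ and using
(\ref{hit}). Thus the variance is at most $2(k+D)n\PP(w)$. It remains to
add the squared bias, which is $(k-1)^2\PP(w)^2\le kn\PP(w)$. \qed

We apply the lemma first to short words.

\begin{lemma}\label{counts}
$\displaystyle\Delta_n\defeq\max_{|w|\le\log n}|N_n(w)-n\PP(w)|
=O(n^{0.7})$, a.s.
\end{lemma}

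{\em Proof.} The empty word has error $1$. For each $k\ge1$ the
probabilities of the words of length $k$ sum to $1$, so
Lemma~\ref{variance} and Chebyshev's inequality give
$$
\PP(\Delta_n>n^{0.7})\le\sum_{1\le k\le\log n}\frac{Bkn}{n^{1.4}}
\le Bn^{-0.4}\log^2n .
$$
This is summable over the cubes $n=j^3$, so the claim holds along the
cubes by Borel--Cantelli. For general $n$, let $n'$ be the next cube.
Both $N_n(w)$ and $n\PP(w)$ increase by an amount in $[0,n'-n]$ when $n$
is replaced by $n'$. Hence $\Delta_n\le\Delta_{n'}+(n'-n)$, and
$n'-n=O(n^{2/3})$. \qed

Two entropy estimates follow. For fixed $k$, the quantity $\hat h_k(n)$ is
a finite sum of terms $-y\log(y/z)$, where $y=N_n(wa)/(n-k)$ and
$z=N_{n-1}(w)/(n-k)$ are within $O(n^{-0.3})$ of the positive numbers
$\PP(wa)$ and $\PP(w)$. Each term is smooth near that point, so
\begin{equation}\label{empirical}
\hat h_k(n)=H_k+O(n^{-0.3}),\quad\mbox{a.s.}
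\end{equation}
Also, by the Markov property,
\begin{equation}\label{aep}
\log\PP(x_1^n)=\log\PP(x_1^M)+\sum_{s,a}N_n(sa)\log\PP(a|s)
=-nH+O(n^{0.7}),\quad\mbox{a.s.}
\end{equation}

Next we apply Lemma~\ref{variance} to the initial block.

\begin{lemma}\label{recurrence}
$\log R_k=kH+O(k^{0.7})$, a.s.
\end{lemma}

{\em Proof.} Put $C=1/\min_s\PP(s)$. Let $w$ be a word of positive
probability and length $k>M$, ending in the state $s$. For every word $v$,
$$
\PP(v|w)=\PP(sv)/\PP(s)\le C\PP(v).
$$
So conditioning on $X_1^k=w$ multiplies the probability of any event
determined by $X_{k+1}^{k+t}$ by at most $C$. Under this conditioning,
$R_k\le t$ exactly when $X_{k+1}^{k+t}$ contains a copy of $w$. Therefore
\begin{align*}
\PP(R_k\le t\mid X_1^k=w)&\le C\,\PP(N_t(w)\ge1)\le Ct\PP(w),\\
\PP(R_k>t\mid X_1^k=w)&\le C\,\PP(N_t(w)=0)\le\frac{CBk}{t\PP(w)}
\qquad(t\ge k).
\end{align*}
The first line uses a union bound, and the second uses
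Lemma~\ref{variance} and Chebyshev's inequality. Take
$t=\lfloor k^{-2}/\PP(w)\rfloor$ in the first line and
$t=\lceil k^3/\PP(w)\rceil$ in the second. Both bounds are then at most
$CBk^{-2}$. Averaging over $w$ and applying Borel--Cantelli, we get
$$
k^{-2}<R_k\,\PP(x_1^k)\le k^3+1,\quad\mbox{eventually a.s.}
$$
Now take logarithms and use (\ref{aep}). \qed

\begin{prop}\label{rate}
$\displaystyle\frac{\log n}{\ell(n)}=H+O\bigl((\log n)^{-0.3}\bigr)$, a.s.
\end{prop}

{\em Proof.} By Lemma~\ref{recurrence}, $R_k$ is finite for all large $k$,
so $\ell=\ell(n)\to\infty$. Since $R_\ell\le n<R_{\ell+1}$, the same lemma
gives $\log n=\ell H+O(\ell^{0.7})$. In particular $\log n=O(\ell)$, and
hence $(\log n)/\ell-H=O(\ell^{-0.3})=O((\log n)^{-0.3})$. \qed

\setcounter{theorem}{0}
\begin{theorem}[restated]
$M_n^*=M$, eventually a.s.
\end{theorem}

{\em Proof.} Let $T_n=(\log n)/\ell(n)+2(\log n)^{-1/4}$ be the threshold
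that defines $M_n^*$. By Proposition~\ref{rate}, a.s.\ $T_n\to H$ and
$T_n\ge H+(\log n)^{-1/4}$ for large $n$. For each $m<M$,
(\ref{empirical}) and (\ref{gap}) give $\hat h_m(n)\to H_m>H$, so
eventually $\hat h_m(n)>T_n$. At the true order, (\ref{empirical}) gives
$\hat h_M(n)=H+O(n^{-0.3})$, so eventually $\hat h_M(n)<T_n$. \qed

\begin{remark}\label{conventions}\rm
Requiring the second copy to lie inside $x_1^n$ replaces $R_k$ by $R_k+k$
in the definition of $\ell(n)$. Allowing it also to overlap the first
gives $R_k'+k$, where $R_k'=\min\{r\ge1\colon x_{r+1}^{r+k}=x_1^k\}$. Both
sequences satisfy Lemma~\ref{recurrence}, so the proof covers both
variants.

Indeed, adding $k$ changes the logarithm by at most $\log(k+1)$, so only
$R_k'$ needs attention. If $H=0$, use $1\le R_k'\le R_k$. Suppose $H>0$.
If $r=R_k'<k$, then $x_1^{k+r}$ has period $r$. Shifting by the least
multiple of $r$ that is at least $\lfloor k/2\rfloor$ shows that
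$R_{\lfloor k/2\rfloor}<2k$. Lemma~\ref{recurrence} excludes this for
large $k$, so $R_k'=R_k$ eventually a.s.
\end{remark}

\section{The maximal fluctuation estimator.}\label{fluctuation}

The second theorem is a deterministic consequence of Lemma~\ref{counts}.

\begin{theorem}[restated]
$M_n^\#=M$, eventually a.s.
\end{theorem}

{\em Proof.} For $m<M$, take $s$ and $a$ from (\ref{witness}). Once
$f(n)>M+1$, the pair $(s,a)$ occurs in the maximum (\ref{phi}). By
Lemma~\ref{counts} its term, divided by $n$, tends a.s.\ to
$[\PP(a|s)-\PP(a|s^{(m)})]\PP(s)>0$. Thus $\phi_m(x_1^n)>n^{3/4}$
eventually a.s.

For $m=M$, consider any term of (\ref{phi}) with $N_{n-1}(w)>0$; the
others vanish. Put $s=w^{(M)}$ and
$$
Z(v)\defeq N_n(va)-\PP(a|s)N_{n-1}(v),\qquad v\in\{w,s\}.
$$
For both choices of $v$ we have $\PP(va)=\PP(a|s)\PP(v)$, so
$|Z(v)|\le\Delta_n+\Delta_{n-1}+1$. The term under consideration equals
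\begin{equation}\label{identity}
Z(w)-\frac{N_{n-1}(w)}{N_{n-1}(s)}\,Z(s),
\end{equation}
and the ratio is at most $1$ because $s$ is a suffix of $w$. Hence
$\phi_M(x_1^n)\le2(\Delta_n+\Delta_{n-1}+1)$, which is less than $n^{3/4}$
eventually a.s. \qed

\begin{remark}\rm
Any exponent strictly between $2/3$ and $3/4$ could replace $0.7$. The
lower limit comes from summing over the cubes. The upper limit comes from
the threshold in each of the two theorems.
\end{remark}

\section{Complements and related work.}\label{related}

\subsection{General entropy estimators.}

Suppose that $u(n)\to0$ and that, for every chain of finite order, a.s.\
$\hat H_n\to H$ and $\hat H_n\ge H-u(n)$ for large $n$. The last step of
the proof of Theorem~\ref{one} shows that
$$
\min\{k\colon\ \hat h_k(n)<\hat H_n+|u(n)|+n^{-1/4}\}
$$
is consistent. In \cite{PS} this ``general form'' is asserted with
$(\log n)/n$ in place of $n^{-1/4}$. That margin is too small, as the
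following example in the style of Hodges' superefficient estimator shows.

Let $h$ be the entropy of a coin with bias $1/3$. Put
$\epsilon_n=(\log n)^{-1/4}$ and $G_n=(\log n)/\ell(n)$, with $\ell(n)$
computed inside $x_1^n$. Set $\hat H_n=h$ if $|G_n-h|\le\epsilon_n$, and
$\hat H_n=G_n+\epsilon_n$ otherwise. By Proposition~\ref{rate}, eventually
a.s.\ the first case applies if $H=h$ and the second if $H\ne h$, and the
hypotheses above hold with $u=0$. For independent tosses of the coin,
however, $\sqrt n\,(\hat h_0(n)-h)$ has a nondegenerate centered normal
limit, because the binary entropy function has nonzero derivative at
$1/3$. With margin $(\log n)/n$, the correct order $0$ is therefore chosen
with probability tending to $1/2$.

\subsection{Earlier proofs.}

In \cite{PS}, Theorem~\ref{one} is deduced from the Ornstein--Weiss
theorem \cite{OW}, an adaptation of Kontoyiannis' second-order theorem
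\cite{K} to nonoverlapping returns, and the law of the iterated logarithm
for Markov chains. Those tools give sharper intermediate rates than ours,
but the theorem does not need them. The polynomial bounds on
$R_k\PP(x_1^k)$ in the proof of Lemma~\ref{recurrence} are essentially the
Markov case of Kontoyiannis' result. The shortest earlier derivation we
know, presented by D\k{e}bowski \cite[Section~2]{D23}, combines Kac's
lemma with a converse inequality. To reach Theorem~\ref{one} that way, one
must still prove rates such as (\ref{empirical}) and (\ref{aep})
separately. Here one variance bound supplies all of these.

The original proof of Theorem~\ref{two}, by two martingales, the
Hoeffding--Azuma inequality and the ergodic theorem, is already short. The
gain for that theorem is that it needs only second moments, and no
probabilistic argument of its own. The expansion in (\ref{aep}), the
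identity (\ref{identity}) and the final threshold comparisons are taken
from \cite{PS}.

Short consistency proofs are also known for other estimators. Morvai and
Weiss \cite{MW} independently introduced a relative of $M_n^\#$ that works
for countable alphabets. D\k{e}bowski \cite{D20} compares $\hat h_k(n)$
with the length of a universal code. His proof rests on Kraft's
inequality and does not cover $(\log n)/\ell(n)$.

\subsection{Second moments of word counts.}

Each of our ingredients has precedents. The variance of a word count in a
Markov text was computed exactly by R\'egnier and Szpankowski \cite{RS}.
The hitting time comparison behind (\ref{hit}) appears in Moulos'
proof of a Hoeffding inequality \cite{Mo}. D\k{e}bowski \cite{D23} takes
a bound on the ratio of variance to mean of word counts as a hypothesis,
and uses it to estimate the first time that some block of length $k$
repeats. Comparing return times with waiting times for a fixed word is a
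standard device; see, for example, \cite{CR}. The passage through a
subsequence in Lemma~\ref{counts} is the classical proof of the strong law
for uncorrelated variables, and much finer uniform estimates of word
counts are given by Csisz\'ar and Shields \cite{CS}. Our contribution is
the observation that Lemma~\ref{variance} alone is enough for both
estimators, with their original thresholds.

\begin{thebibliography}{99}

\bibitem{CS} I. Csisz\'ar and P. Shields, ``The consistency of the BIC
Markov order estimator,'' Ann. Statist., 28 (2000), 1601--1619.

\bibitem{CR} N. Cuneo and R. Raqu\'epas, ``Large deviations of return
times and related entropy estimators on shift spaces,''
arXiv:2306.05277.

\bibitem{D20} \L. D\k{e}bowski, ``On a class of Markov order estimators
based on PPM and other universal codes,'' arXiv:2003.04754.

\bibitem{D23} \L. D\k{e}bowski, ``Repetition and recurrence times: Dual
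statements and short memory conditions,'' arXiv:2306.14703 (also listed
with the subtitle ``Dual statements and summable mixing rates'').

\bibitem{K} I. Kontoyiannis, ``Asymptotic recurrence and waiting times for
stationary processes,'' J. Theoret. Probab., 11 (1998), 795--811.

\bibitem{MW} G. Morvai and B. Weiss, ``Order estimation of Markov
chains,'' IEEE Trans. Inform. Theory, 51 (2005), 1496--1497.

\bibitem{Mo} V. Moulos, ``A Hoeffding inequality for finite state Markov
chains and its applications to Markovian bandits,'' arXiv:2001.01199.

\bibitem{OW} D. Ornstein and B. Weiss, ``Entropy and data compression
schemes,'' IEEE Trans. Inform. Theory, 39 (1993), 78--83.

\bibitem{PS} Y. Peres and P. Shields, ``Two new Markov order
estimators,'' arXiv:math/0506080.

\bibitem{RS} M. R\'egnier and W. Szpankowski, ``On pattern frequency
occurrences in a Markovian sequence,'' Algorithmica, 22 (1998), 631--649.

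\end{thebibliography}
\end{document}
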